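# Exact Thresholds and Optimal Menus for Privacy Options in Ad-Supported Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an ad-supported site should offer privacy when a private user is worth a fraction $\gamma$ of a targeted user. Feigenbaum, Mitzenmacher, and Zervas showed that, for independent standard normal utilities, zero is the best fixed opt-out cost when $\gamma\ge\sqrt2-1$. We find the exact threshold for every bounded, centered elliptical density, and show that their extension to correlated utilities holds precisely for correlations up to $1/2$. We then let the site commit to any menu of lotteries and nonnegative costs. For a class of distributions containing all centered elliptical densities, and for every $\gamma$, it is optimal to offer one free, possibly partial, privacy option. For independent standard normal utilities, free full privacy is optimal among all menus if and only if $\gamma\ge3\pi/(3\pi+4)$. Finally, for every nondegenerate bivariate normal distribution, we determine an optimal menu up to at most two scalar parameters.

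## 1 Introduction

A site that lives on advertising decides how hard it is to opt out of targeting. An inconvenient opt-out pushes some users toward the more profitable targeted service and drives others away.

Feigenbaum, Mitzenmacher, and Zervas [4] modeled this trade-off. Their main theorem says that, if a user's utilities for the two services are independent standard normals, then the opt-out should be free whenever $\gamma\ge\sqrt2-1$. For correlation $\rho$, they state the threshold $1/(1+\sqrt{2-2\rho})$.

That theorem concerns one distribution, and it compares free privacy only with a fixed opt-out cost. A site could also offer partial privacy, such as protection in a random fraction of sessions, or several levels of protection at different costs.

We ask what the site should do when both restrictions are lifted. Our contributions are:

- **Exact thresholds for a fixed cost.** We cover every bounded, centered elliptical density (Theorem 1). We also cover normal utilities with arbitrary means, provided the regression slope of private on targeted utility is outside $(1/2,1)$ (Theorem 2). The correlated threshold of [4] turns out to be too low when $\rho>1/2$.
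- **Optimality among all menus.** Under a regularity condition, satisfied by all centered elliptical densities, the site needs no costs at any $\gamma$. One free partial-privacy option is optimal, and we give the exact threshold at which it becomes full privacy (Theorem 3).
- **Optimal menus for all nondegenerate normal utilities.** An optimal menu adds to the targeted service at most a free partial option, an explicit curve of further options, and a full-privacy option. For a range of covariances that includes all equal-variance cases, we determine exactly when costs are needed (Theorem 4).

## 2 Related Work

The closest work is [4], whose single-provider model we use. It proves the monotonicity needed for global optimality only at $\rho=0$. For other correlations and means, it computes the first-order condition at zero cost. We know of no later sharpening of these results.

Johnson, Shriver, and Du [6] find that ads shown to opt-out users earn 52% less than comparable targeted ads. This suggests $\gamma\approx0.48$ in their setting.

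Our menu problem is a delegation problem with an outside option and money burning. Kartik, Kleiner, and Van Weelden [8] study delegation with a veto, and Amador and Bagwell [1] study it with money burning, both with one-dimensional types. Kleiner [9] gives general optimality conditions for multidimensional delegation. Lahr and Niemeyer [10] characterize extreme mechanisms in linear screening problems, which is related to our Lemma 3 on menus without costs.

Yang [15] and Tokarski [14] ask when wasteful screening instruments are useful. Yang's principal collects payments, and Tokarski's maximizes welfare under supply constraints. Our provider does neither.

We borrow several techniques. Splitting a stochastically monotone distribution into paths follows Haghpanah and Hartline [5] and Yang [15], and our function $J$ is a virtual cost in the sense of Myerson [11]. Writing revenue as an integral of user utility is standard; see [9]. Moving options to the boundary of the feasible set is in the spirit of Pavlov [12].

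## 3 Fixed-cost case

A user has utility $X$ for the targeted service, $Y$ for the private service, and $0$ for abstaining. Throughout, $(X,Y)$ has a density, and $D=Y-X$. The provider earns $1$ per targeted user and $\gamma\in(0,1)$ per private user. Put $\delta=1-\gamma$.

As in [4], the provider attaches a cost $c\in[0,\infty]$ to the private service, and each user takes the best of $X$, $Y-c$, and $0$. The cost is not paid to the provider. Raising it from $0$ to $c$ changes revenue by

$$\Delta(c)=\delta A(c)-\gamma B(c),\tag{1}$$

where $A(c)=\Pr[X>0,\ 0<D<c]$ counts users who switch to targeting and $B(c)=\Pr[X<0,\ 0<Y<c]$ counts users who leave.

### 3.1 Elliptically distributed user utilities

The distribution is *centered elliptical* if $X=Q\langle e_X,S\rangle$ and $Y=Q\langle e_Y,S\rangle$. Here $e_X,e_Y\in\mathbb R^2$ are linearly independent, $S$ is uniform on the unit circle, and $Q>0$ is independent of $S$. Centered normal, Student, and Cauchy distributions are examples.

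Let $\sigma_X,\sigma_Y,\sigma_D$ be the lengths of $e_X$, $e_Y$, and $e_Y-e_X$. In the triangle with vertices $0,e_X,e_Y$, let $\alpha$ be the angle at $e_X$ and $\beta$ the angle at $0$. Put $\rho=\cos\beta$. For normal utilities, the $\sigma$'s can be taken to be the standard deviations, and $\rho$ is the correlation.

The events $\{X>0,D>0\}$ and $\{X<0<Y\}$ correspond to arcs of lengths $\alpha$ and $\beta$. Measuring the angle $\phi$ from the appropriate endpoint, we have $D=Q\sigma_D\sin\phi$ on the first arc and $Y=Q\sigma_Y\sin\phi$ on the second. Let $L_\alpha(t)$ be the length of $\{\phi\in(0,\alpha):\sin\phi<t\sin\alpha\}$, and define $L_\beta$ likewise. Since $\sigma_D\sin\alpha=\sigma_Y\sin\beta$,

$$2\pi A(c)=\mathbb E\,L_\alpha(t),\qquad 2\pi B(c)=\mathbb E\,L_\beta(t),\qquad t=\frac{c}{Q\sigma_D\sin\alpha}.\tag{2}$$

**Lemma 1.** *The ratio $L_\alpha(t)/L_\beta(t)$ is monotone on $(0,\infty)$. Its limits are $\sigma_Y/\sigma_D$ at $0$ and $\alpha/\beta$ at $\infty$.*

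*Proof.* For $t\le1$, the ratio is $\arcsin(t\sin\alpha)/\arcsin(t\sin\beta)$, and for large $t$ it is $\alpha/\beta$. This gives the limits.

For monotonicity, assume by symmetry that $\alpha\le\beta$. As $\alpha+\beta<\pi$, we have $\alpha<\pi/2$ and $\sin\alpha\le\sin\beta$. The power series of $\arcsin$ has nonnegative coefficients, so $\log\arcsin(e^x)$ is convex on $x\le0$. Hence the ratio is nonincreasing for $t\le1$. For $t\ge1$, its numerator equals $\alpha$ and its denominator is nondecreasing. □

**Theorem 1.** *If $(X,Y)$ is centered elliptical with bounded density, then $c=0$ is optimal if and only if*

$$\gamma\ge\max\left\{\frac{\sigma_Y}{\sigma_Y+\sigma_D},\ \frac{\alpha}{\alpha+\beta}\right\}.$$

*When $\sigma_X=\sigma_Y$, this threshold equals*

$$\frac1{1+\sqrt{2-2\rho}}\quad\text{for }\rho\le\tfrac12,\qquad\qquad\frac{\pi-\arccos\rho}{\pi+\arccos\rho}\quad\text{for }\rho\ge\tfrac12.$$

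*Proof.* By (1), zero cost is optimal exactly when $\gamma/\delta\ge\sup_{c>0}A(c)/B(c)$. By (2) and Lemma 1, this ratio lies between $\sigma_Y/\sigma_D$ and $\alpha/\beta$. It equals $\alpha/\beta$ at $c=\infty$.

A bounded density gives $\Pr[Q<\varepsilon]=O(\varepsilon^2)$, so $\mathbb E[1/Q]<\infty$. Since $L_\alpha(t),L_\beta(t)\le\pi t$, dominated convergence gives $A(c)/B(c)\to\sigma_Y/\sigma_D$ as $c\to0$. This proves the first claim.

Since $\sigma_Y/\sigma_D=\sin\alpha/\sin\beta$ and $(\sin x)/x$ is strictly decreasing on $(0,\pi)$, the second term of the maximum is strictly larger exactly when $\alpha>\beta$. If $\sigma_X=\sigma_Y$, then $\alpha=(\pi-\beta)/2$, and this condition reads $\rho>1/2$. □

*Remark 1.* Theorem 2 of [4] therefore holds for $\rho\le1/2$ and fails for $1/2<\rho<1$. At $\rho=7/8$, it predicts free privacy for all $\gamma\ge2/3$. Yet at $\gamma=0.7$, free privacy earns $1.7(\pi+\arccos\frac78)/(4\pi)\approx0.493$, while offering no privacy earns $1/2$.

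### 3.2 Normal user utilities with arbitrary means

The two terms in Theorem 1 compare zero cost with a very small cost and with an infinite cost. These two comparisons often suffice for nonzero means as well. We use the variation-diminishing property [7]: convolving a finite signed measure with a normal density cannot increase its number of sign changes, and preserves the order of the signs if that number is unchanged.

**Theorem 2.** *Let $(X,Y)$ be nondegenerate normal with any mean, and let $\eta=\operatorname{Cov}(X,Y)/\operatorname{Var}X$. If $\eta\notin(1/2,1)$, then $c=0$ is optimal if and only if*

$$\gamma\ge\max\left\{\frac{A'(0)}{A'(0)+B'(0)},\ \frac{A(\infty)}{A(\infty)+B(\infty)}\right\}.$$

*If $\eta\in(1/2,1)$, revenue has at most one local maximum in $(0,\infty)$.*

*Proof.* The variable $Y-\eta X$ is independent of $X$ and has a normal density $g$. Differentiating (1) gives $\Delta'(c)=\int g(c+y)\,d\nu(y)$, where

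$$\nu(E)=\delta\Pr[X>0,\ (1-\eta)X\in E]-\gamma\Pr[X<0,\ -\eta X\in E].$$

If $\eta\le0$ or $\eta\ge1$, one part of $\nu$ lies entirely to the left of the other, so $\nu$ has one sign change.

Otherwise, both parts have densities on $(0,\infty)$. The logarithm of their ratio is a polynomial of degree at most two, with $y^2$-coefficient $(\eta^{-2}-(1-\eta)^{-2})/(2\operatorname{Var}X)$. Thus $\Delta'$ has at most two sign changes, which proves the last claim. For $\eta\le1/2$, two changes can occur only in the order $+,-,+$.

Now let $\eta\notin(1/2,1)$. The stated condition says that $\Delta'(0)\le0$ and $\Delta(\infty)\le0$, so it is necessary. If it holds strictly, $\Delta$ first decreases and then changes direction at most once. Hence $\Delta\le\max\{\Delta(0),\Delta(\infty)\}=0$. The case of equality follows by continuity in $\gamma$. □

## 4 Menus of privacy options

An *option* is a triple $(\lambda,p,t)$ with $0\le p\le\lambda\le1$ and $t\ge0$. It gives the private service with probability $p$, the targeted service with probability $\lambda-p$, and otherwise no service, and it imposes cost $t$. A *menu* is a closed set of options containing $(0,0,0)$. The provider commits to the menu, and users choose before the lottery is drawn and are bound by its outcome.

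A user with $(X,D)=(x,d)$ obtains

$$u(x,d)=\max_{(\lambda,p,t)}\ (\lambda x+pd-t),$$

and the provider earns $\lambda-\delta p$ from the chosen option. The function $u$ is convex and $(\lambda,p)=\nabla u$ almost everywhere, so ties do not affect revenue. Menus capture randomized and interactive procedures too, since each strategy of a risk-neutral user induces an option.

Adding the free targeted option $(1,0,0)$ never lowers revenue, so we always include it. Then $u=x^+$ outside the wedge $W=\{d>0,\ x+d>0\}$. Users outside $W$ contribute the constant $s_0=\Pr[D<0<X]$.

For $q\in[0,1]$, let

$$M_q=\{(0,0,0),\ (1,0,0),\ (1,q,0)\}.$$

Thus $M_0$ offers no privacy, and $M_1$ is the free privacy option of [4].

For a user with $D>0$, let $\Theta=-X/D$, the privacy level at which the user is just willing to participate. Define

$$P(\theta)=\Pr[D>0,\ \Theta\le\theta],\qquad R(\theta)=(1-\delta\theta)P(\theta),\qquad J(\theta)=\theta+\frac{P(\theta)}{P'(\theta)}.$$

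The menu $M_q$ earns $s_0+R(q)$, and $R'=P'(1-\delta J)$.

In all cases below, $J$ is continuous and nondecreasing. Let $q^*$ be the largest $q\in[0,1]$ with $\delta J(q)\le1$, or $0$ if there is none. Then $q^*$ maximizes $R$ on $[0,1]$. We have $q^*=1$ if

$$\gamma\ge\gamma^\dagger:=\frac{P(1)}{P(1)+P'(1)},\tag{3}$$

and otherwise $R'(1)<0$, so that $M_1$ is not optimal.

### 4.1 Regular user utilities

Call the distribution *regular* if the following hold on $\theta\le1$:

1. $P'$ is continuous and positive, and $J$ is nondecreasing.
2. Conditional on $D>0$ and $\Theta=\theta$, the law of $D/P(\theta)$ is stochastically nonincreasing in $\theta$.

The second condition lets more reluctant users care more about privacy, as long as this grows no faster than $P$.

**Theorem 3.** *For every regular distribution and every $\gamma\in(0,1)$, the menu $M_{q^*}$ is optimal among all menus. Free full privacy is optimal if and only if $\gamma\ge\gamma^\dagger$.*

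*Proof.* Fix a menu, and suppose first that $\delta J(0)\le1$. Then $R'\ge0$ on $(-\infty,q^*)$ and $R'\le0$ on $(q^*,1)$.

Fix $\xi\in(0,1)$ and let $e(\theta)$ be the $\xi$-quantile of the law in condition 2. It is positive and nonincreasing. Consider the path of users $d=P(\theta)e(\theta)$, $x=-\theta d$, and let $\lambda(\theta),p(\theta)$ be their choices. Revenue from $W$ is the average over uniform $\xi$ of $\int_{-\infty}^1(\lambda-\delta p)P'\,d\theta$. It suffices to bound this integral by $R(q^*)$.

Along the path, set

$$H(\theta)=P(\theta)\,\frac{u(x,d)-x}{d}=\max_{(\lambda,p,t)}\left[pP(\theta)+(1-\lambda)\theta P(\theta)-\frac t{e(\theta)}\right].$$

Since $0\le u\le x+d$ on the path, we have $H\le P$ and $H(1)=P(1)$. For $\theta'<\theta$, bound $H(\theta')$ from below using the option chosen at $\theta$. As $t\ge0$ and $1/e$ is nondecreasing,

$$H(\theta)-H(\theta')\le p(\theta)\big[P(\theta)-P(\theta')\big]+(1-\lambda(\theta))\big[\theta P(\theta)-\theta'P(\theta')\big].$$

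On any interval $[\theta_0,1]$, it follows that $H(\theta)-C\theta$ is nonincreasing for some constant $C$. So $H$ is differentiable almost everywhere, and $H(1)-H(\theta_0)\le\int_{\theta_0}^1H'$. The same inequality gives $H'\le pP'+(1-\lambda)(\theta P)'$. Therefore

$$\int_{\theta_0}^1pP'\ \ge\ P(1)-P(\theta_0)-\int_{\theta_0}^1(1-\lambda)(\theta P)'.$$

Using $\delta(\theta P)'=P'-R'$, we obtain, for $\theta_0<0$,

$$\int_{\theta_0}^1(\lambda-\delta p)P'\ \le\ \gamma\big(P(1)-P(\theta_0)\big)-\int_{\theta_0}^1(1-\lambda)R'\ \le\ R(1)-\int_{q^*}^1R'=R(q^*).$$

Let $\theta_0\to-\infty$ to finish this case.

If $\delta J(0)>1$, replace $\delta$ by the smaller value $1/J(0)$. This weakly increases every menu's revenue and leaves that of $M_0$ unchanged. The argument above, with $0$ in place of $q^*$, shows that $M_0$ is optimal after the change. It was therefore optimal before.

The last claim follows from (3). □

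The next lemma is our tool for checking regularity.

**Lemma 2.** *If $P'=N^{-2}$ for a positive convex function $N$ on $\mathbb R$, then $NP$ and $J$ are nondecreasing.*

*Proof.* Both functions are locally Lipschitz. Almost everywhere, $(NP)'=N'P+1/N$ and $J'=2N(NP)'$. These are positive where $N'\ge0$. Where $N'(\theta)<0$, convexity gives

$$P(\theta)\le\int_0^\infty\big(N(\theta)+s|N'(\theta)|\big)^{-2}ds=\frac1{N(\theta)|N'(\theta)|},$$

so $(NP)'\ge0$ there too. □

**Corollary 1.** *Every density of the form $g(\|\cdot\|)$ is regular, where $\|\cdot\|$ is the gauge of a compact convex set with the origin in its interior. In particular, Theorem 3 applies to every centered elliptical density, and for these*

$$\gamma^\dagger=\frac{(\alpha+\beta)\sigma_Y}{(\alpha+\beta)\sigma_Y+\sigma_X\sin\beta}.$$

*Proof.* The density has the same form in the coordinates $(x,d)$. Rescale the gauge so that $\int_0^\infty rg(r)\,dr=1$, and let $N(\theta)=\|(-\theta,1)\|$. On $D>0$, the pair $(\Theta,D)$ has density $d\,g(dN(\theta))$. Hence $P'=N^{-2}$, and the conditional law of $DN(\theta)$ does not depend on $\theta$. Since $D/P=DN/(NP)$, Lemma 2 gives both regularity conditions.

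In the elliptical case, $2\pi P(\theta)$ is $\pi$ minus the angle between $e_Y-e_X$ and $(1-\theta)e_X+\theta e_Y$. Thus $2\pi P(1)=\alpha+\beta$ and

$$2\pi P'(\theta)=\frac{\sigma_X\sigma_Y\sin\beta}{|(1-\theta)e_X+\theta e_Y|^2}.$$

Substitute into (3). □

*Remark 2.* For independent standard normals, $\gamma^\dagger=3\pi/(3\pi+4)\approx0.702$. Below this value, the optimal privacy level solves

$$q+\big(q^2+(1-q)^2\big)\Big(\frac\pi4+\arctan\frac q{1-q}\Big)=\frac1{1-\gamma},$$

and it is positive for every $\gamma$. For $\sqrt2-1\le\gamma<\gamma^\dagger$, free full privacy is the best fixed-cost policy, but free partial privacy earns strictly more.

### 4.2 Normal user utilities with arbitrary means

Let $(X,Y)$ be any nondegenerate normal pair. Write $D\sim\mathcal N(\mu,\sigma_D^2)$ and $X=m+kD+\sigma Z$, with $Z$ standard normal and independent of $D$. Let $f$ be the density of $(X,D)$. Then

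$$w(x,d):=-\frac{f_x-\delta f_d}{f}=w_0+ax+bd,$$

where

$$a=\frac{1+\delta k}{\sigma^2},\qquad b=-ak-\frac\delta{\sigma_D^2},\qquad w_0=-am+\frac{\delta\mu}{\sigma_D^2}.$$

For Lipschitz $u$, integration by parts gives

$$\mathbb E[u_x-\delta u_d]=\mathbb E[uw].\tag{4}$$

For a menu's utility function, this is its revenue. Taking $u=1$, $u=x+d$, and $u=w$ gives $\mathbb Ew=0$, $\mathbb E[wY]=\gamma$, and $a>\delta b$.

We use two known facts.

- If $f$ is a positive log-concave density on $\mathbb R^2$, then $z\mapsto(\int_0^\infty rf(rz)\,dr)^{-1/2}$ is convex (Ball [2]; see [3, Section 2.5] for non-even $f$). Thus $P'=N^{-2}$ with $N$ convex, and $J$ is nondecreasing by Lemma 2.
- The normal hazard rate $h(z)=\mathbb E[Z\mid Z>z]$ is a convex bijection from $\mathbb R$ to $(0,\infty)$, with $0<h'<1$ (Sampford [13]).

When $a>0$, put $\kappa=\delta/(a\sigma\sigma_D^2)$ and

$$p(z)=-k-\frac{\sigma\kappa}{h'(z)},\qquad t(z)=m+\sigma z-\frac{\sigma(\kappa\mu+h(z))}{h'(z)}.\tag{5}$$

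Let $\mathcal T$ be the closure of the set of options $(1,p(z),t(z))$ with $z\in\mathbb R$, $0\le p(z)\le1$, and $t(z)\ge0$. It may be empty.

**Theorem 4.** *Let $(X,Y)$ be nondegenerate normal and $\gamma\in(0,1)$.*

1. *If $w_0\ge0$ or $a\le0$, then $M_{q^*}$ is optimal among all menus.*
2. *Otherwise, $M_q\cup\mathcal T\cup\{(1,1,c)\}$ is optimal for some $q\in[0,1]$ and $c\in[0,\infty]$, where $c=\infty$ means that the last option is absent.*
3. *Suppose $b\le a$. If $a>0$, an optimal menu without costs exists if and only if $q^*\ge b/a$. Whatever the sign of $a$, free full privacy is optimal if and only if $\gamma\ge\gamma^\dagger$.*

*Remark 3.* The condition $b\le a$ is equivalent to $\sigma_Y\ge\gamma\rho\sigma_X$, so it holds whenever the variances are equal. For independent $\mathcal N(v,1)$ utilities, $a=1+\gamma$, $b=\gamma$, and $w_0=-(1+\gamma)v$. Costs are therefore unnecessary when $v\le0$. For fixed $\gamma$ and $v\to\infty$, we have $P(b/a)\to1/2$ and $P'(b/a)\to0$. So eventually $q^*<b/a$, and every optimal menu imposes costs. In particular, Theorem 3 needs a distributional assumption.

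*Proof.* We simplify an arbitrary menu through a series of lemmas. One menu *dominates* another if it earns at least as much. We start with menus that have no costs.

**Lemma 3.** *$M_{q^*}$ dominates every menu in which all costs are zero.*

*Proof.* For $d>0$, we have $u(-\theta d,d)=dV(\theta)$, where $V(\theta)=\max(p-\lambda\theta)$ vanishes for $\theta\ge1$. By (4), revenue is a constant plus $\int_{-\infty}^1V\Omega\,d\theta$, where

$$\Omega(\theta)=\int_0^\infty r^2\,(wf)(-\theta r,r)\,dr.$$

Apply (4) to $(x+qd^+)^+$ for real $q$ and differentiate twice in $q$. This gives

$$\Omega=R''=-2N^{-3}\big(\delta N+(1-\delta\theta)N'\big).$$

The last factor has derivative $(1-\delta\theta)N''\ge0$ on $\theta\le1$. So $\Omega$ can change sign there only from positive to negative.

If $\Omega\le0$ throughout, then $M_0$ dominates, because $V\ge(-\theta)^+$. Otherwise, choose $\theta_0\le1$ with $\Omega\ge0$ below $\theta_0$ and $\Omega\le0$ on $(\theta_0,1)$. On $\theta\le1$, the function $\theta+V(\theta)$ is nondecreasing and takes values in $[0,1]$. Let $q$ be its value at $\theta_0$. Then $(q-\theta)^+\ge V$ below $\theta_0$, and $(q-\theta)^+\le V$ above it. So $M_q$ dominates, and hence so does $M_{q^*}$. □

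Next we restrict the options that need to be considered.

**Lemma 4.** *Every menu is dominated by one whose options, apart from $(0,0,0)$ and $(1,0,0)$, are of three kinds: $\lambda=1$, occurring only if $a>0$; $t=0$, only if $w_0>0$; and $p=\lambda$, only if $b>a$.*

*Proof.* Move every other option in the direction $(a,b,-w_0)$ as far as the constraints allow. The motion ends because $(a,b)\ne(0,0)$. It adds a nonnegative multiple of $w$ to that option's utility. Thus $u$ weakly rises where $w>0$ and weakly falls where $w<0$, and by (4) revenue does not fall.

Each option stops in one of the three listed ways or at $p=0$. Those with $p=0$ give utility at most $x^+$ and can be deleted. Finally, take the closure. □

If $a\le0$, then $b<a/\delta\le a$. Only free options remain, and Lemma 3 proves part 1 in this case. From now on, assume $a>0$.

Suppose $b>a$. In the coordinates $y=x+d$ and $d$, the wedge $W$ is the positive quadrant, and $w=w_0+ay+(b-a)d$. If $w_0\ge0$, then $w>0$ on $W$. The menu $M_1$ maximizes $u$ pointwise, so it is optimal, and hence so is $M_{q^*}$. If $w_0<0$, we use the following lemma.

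**Lemma 5.** *If $w_0<0$, every menu is dominated by one in which all options except $(0,0,0)$ have $\lambda=1$.*

*Proof.* By Lemma 4, we may assume that $b>a$ and that each option has $p=\lambda$ or $\lambda=1$. On $W$,

$$y-u=\min\{F_1(y),F_2(d)\},$$

where $F_1(y)=\min_{p=\lambda}[(1-\lambda)y+t]\le y$ and $F_2(d)=\min_{\lambda=1}[(1-p)d+t]$. Both functions are continuous, nonnegative, and nondecreasing. So the set $\{y-u>\tau\}$ in $W$ is a quadrant $\{y>y_\tau,\ d>d_\tau\}$. Here $y_\tau\ge\tau$, and $y_\tau,d_\tau\in[0,\infty]$ are nondecreasing in $\tau$. By (4), revenue is a constant minus

$$\int_0^\infty I(y_\tau,d_\tau)\,d\tau,\qquad I(y,d)=\mathbb E\big[w\,\mathbf 1\{Y>y,\ D>d\}\big].$$

Let $\zeta(y,d)=\mathbb E[w\mid Y=y,\ D>d]$. It increases in $d$, because $b>a$. The derivative of a left-truncated normal mean with respect to the untruncated mean is $1-h'\in(0,1)$. Hence $\partial_y\zeta$ is a convex combination of $a$ and

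$$a+(b-a)\frac{\operatorname{Cov}(Y,D)}{\operatorname{Var}Y}=\frac{\operatorname{Cov}(w,Y)}{\operatorname{Var}Y}=\frac\gamma{\operatorname{Var}Y}.$$

So $\zeta$ increases in $y$ too. Note that $I(y,d)$ is the integral of $\zeta(\cdot,d)$ over $(y,\infty)$ against a positive weight.

Let $c$ be the supremum of those $\tau$ for which $y_\tau,d_\tau$ are finite and $\zeta(y_\tau,d_\tau)\le0$, with $c=0$ if there are none. Monotonicity of $\zeta$ gives

$$I(y_\tau,d_\tau)\ge I(\tau,d_\tau)\quad(\tau<c),\qquad I(y_\tau,d_\tau)\ge0\quad(\tau>c).$$

Thus replacing $y-u$ by $\min\{y,F_2(d),c\}$ does not lower revenue. This replacement is implemented by keeping $(0,0,0)$ and the options with $\lambda=1$, and adding $(1,1,c)$. □

We now examine users with a fixed $d>0$. Define

$$G(d,v)=\int_{-v}^\infty(wf)(x,d)\,dx,\qquad C(d,v)=\int(x+v)^+(wf)(x,d)\,dx,$$

so that $\partial_vC=G$. The sign of $G$ is that of $h\big((-v-m-kd)/\sigma\big)-\kappa(d-\mu)$. It is therefore positive for $v<\psi(d)$ and negative for $v>\psi(d)$, where

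$$\psi(d)=-m-kd-\sigma h^{-1}\big(\kappa(d-\mu)\big)\quad(d>\mu),\qquad\psi(d)=\infty\quad(d\le\mu).$$

The function $\psi$ is convex, and its tangent at $\mu+h(z)/\kappa$ is the line $d\mapsto p(z)d-t(z)$ from (5). With $\ell_0(d)=(w_0+bd)/a$ and $z=h^{-1}(\kappa(d-\mu))$, we also have

$$\psi(d)-\ell_0(d)=\sigma\big(h(z)-z\big),\tag{6}$$

which is positive and decreasing in $d$.

For a given menu, let $\varphi(d)=\max(pd-t)$ over its options with $\lambda=1$. The ratio $s(d)=\varphi(d)/d$ is nondecreasing and lies in $[0,1]$.

**Lemma 6.** *If $w_0\ge0$ and $b\le a$, every menu is dominated by one without costs.*

*Proof.* By Lemma 4, we may write $u=\max\{u_0,\ x+\varphi(d)\}$, where $u_0$ is the utility from the free options. The function $u_0$ is positively homogeneous, and $u_0-x$ is nonincreasing in $x$. Hence, for $s\in[0,1]$,

$$\{x:x+sd>u_0(x,d)\}=(-\chi(s)d,\infty),$$

where $\chi(s)\in[-\infty,1]$ is nondecreasing and does not depend on $d$. The Lipschitz function

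$$s\longmapsto\int\max\{u_0,\ x+sd\}\,wf\,dx\tag{7}$$

therefore has derivative $d\cdot G(d,\chi(s)d)$ almost everywhere, where $G(d,-\infty)=0$.

Call $(d,s)$ *low* if $\chi(s)\le\psi(d)/d$. The derivative is nonnegative at low pairs and negative at the others. By (6) and $w_0\ge0$, the ratio $\psi(d)/d$ is nonincreasing. So decreasing either coordinate of a low pair keeps it low.

Let $q$ be the supremum of those $s$ for which some low pair $(d,s)$ has $s<s(d)$, with $q=0$ if there are none. If $q<s<s(d)$, then $(d,s)$ is not low. If $s(d)<s<q$, there is a low pair $(d',s')$ with $s<s'<s(d')$. Then $d<d'$, so $(d,s)$ is low.

Moving from $s(d)$ to $q$ thus weakly increases (7) for every $d$. The resulting utility $\max\{u_0,x+qd\}$ comes from a menu without costs. □

Together with Lemma 3, this completes part 1. We turn to part 2.

**Lemma 7.** *If $w_0<0$, every menu is dominated by some $M_q\cup\mathcal T\cup\{(1,1,c)\}$.*

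*Proof.* By Lemma 5, we may take $u=(x+\varphi(d))^+$. Revenue is then a constant plus the integral of $C(d,\varphi(d))$ over $d>0$. By the sign pattern of $G$, it does not fall if we replace $\varphi$ by a function lying pointwise between $\varphi$ and $\psi$.

Let $F=\max\{\varphi,\psi\}$ on $d>0$. Choose the largest $q\in[0,1]$ with $qd\le F(d)$ for all $d>0$. Choose the smallest $c\in[0,\infty]$ with $d-c\le F(d)$ for all $d>0$. Let $\tilde\varphi$ correspond to $M_q\cup\mathcal T\cup\{(1,1,c)\}$. Tangents lie below $\psi$, so $\tilde\varphi\le F$. It remains to prove $\tilde\varphi\ge\min\{\varphi,\psi\}$.

Fix $d_0>0$ and put $v=\min\{\varphi(d_0),\psi(d_0)\}$. Call a line $pd-t$ *feasible* if $0\le p\le1$ and $t\ge0$. The original menu supplies a feasible line $\ell_1\le\varphi$ with $\ell_1(d_0)\ge v$. There is also a tangent $\ell_2$ of $\psi$ with $\ell_2(d_0)\ge v$: take it at $d_0$ if $d_0>\mu$, and sufficiently close to $\mu$ otherwise.

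If $\ell_2$ is feasible, it belongs to $\mathcal T$ and we are done. If not, some convex combination $\ell$ of $\ell_1$ and $\ell_2$ is feasible and has $p=0$, $p=1$, or $t=0$. Since $\ell\le F$, it is bounded by $0$, $d-c$, or $qd$, respectively. Hence $\tilde\varphi(d_0)\ge\ell(d_0)\ge v$. □

By (4) and dominated convergence, revenue is continuous in $(q,c)$ on the compact set $[0,1]\times[0,\infty]$. It attains its maximum, which proves part 2.

For part 3, suppose first that $q^*<b/a\le1$. Add the option $(1,\,b/a,\,(-w_0/a)^+)$ to $M_{q^*}$. Its line lies below $\psi$ by (6), and it exceeds $q^*d$ for large $d$. Revenue strictly increases, so by Lemma 3 no menu without costs is optimal.

Now suppose $q^*\ge b/a$. By part 1, we may assume $w_0<0$, and by Lemma 5 that $u=(x+\varphi(d))^+$. Replace $\varphi$ by $\max\{\varphi,\ell_0\}$. This does not lower $C(d,\varphi(d))$, and $s(d)$ remains nondecreasing with values in $[0,1]$.

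For $v\ge\ell_0(d)$, we have $\partial_v^2C=(wf)(-v,d)\le0$. Both $\varphi(d)$ and $q^*d$ lie in this range, so

$$C(d,\varphi(d))-C(d,q^*d)\le(s(d)-q^*)\,\omega(d),\qquad\omega(d)=d\cdot G(d,q^*d).$$

By (6), $\psi(d)-q^*d$ is nonincreasing, so $\omega$ can change sign only from positive to negative. Hence some $\bar s\in[0,1]$ satisfies $(s(d)-\bar s)\omega(d)\le0$ for all $d>0$. The gain over $M_{q^*}$ is at most

$$(\bar s-q^*)\int_0^\infty\omega=(\bar s-q^*)R'(q^*)\le0,$$

because $q^*$ maximizes $R$ on $[0,1]$. Thus $M_{q^*}$ is optimal.

The statement about full privacy now follows from (3), using part 1 when $a\le0$. This completes the proof of Theorem 4. □

## 5 Conclusion

Whether a site profits from an inconvenient opt-out depends on what else it can offer. With a fixed cost as its only instrument, and under the assumptions of Theorems 1 and 2, it imposes a cost exactly when $\gamma$ is below the stated threshold. If it can commit to partial privacy and utilities are regular, costs add nothing at any $\gamma$. With normal utilities, costs can become necessary again when users value the service highly.

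Two questions remain. Our arguments concern one private and one targeted service, and we do not know how far they extend to several distinct private services. We have also not treated competition, where partial privacy may change the Prisoner's Dilemma found in [4].
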